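# On a Short Proof of the Action Variation Bound for Shallow Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that optimizes an MDP under a reduced discount factor may return a suboptimal policy. Jiang, Singh and Tewari [2016] bounded the resulting loss in terms of how much the planned value function varies across states and how much the transitions vary across actions. Their proof expands the loss in an infinite series and tracks the overlap of two state distributions at every future time. We prove the same bound, with the same constant and hypotheses, by looking at a single transition. Subtracting Bellman equations gives two scalar inequalities, one for each factor in the denominator of the bound. The proof needs no series, induction or auxiliary lemma, and it uses the action variation at only one state.

## 1 Introduction

Lowering the discount factor of a Markov Decision Process (MDP) makes planning cheaper, but the resulting policy is still judged under the original discount factor. Jiang *et al.* [2016] call this practice *shallow planning* and ask which features of an MDP keep its cost small. Their main result (their Theorem 2) is a worst-case tight bound in terms of two parameters, the value function variation and the action variation. It contains their Theorem 1, through which all their other loss bounds are derived.

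The original proof has five steps:

1. Rearrange a double series to express values under one discount factor through values under the other.
2. Prove a lemma on how much overlap two arbitrary state distributions retain after a transition.
3. Iterate that lemma to compare the $k$-step distributions of two policies.
4. Convert each comparison into a value difference by a centered Hölder inequality.
5. Sum the resulting geometric series.

The later treatments known to us, of this bound [Lefebvre and Durand, 2025] and of a close relative [Lobel and Parr, 2024], also go through $k$-step distributions.

In this paper we replace the five steps by three displayed formulas, Equations 3–5. We compare the two policies at a state where the loss is largest. On the probability mass that their next-state distributions share, the loss recurs, discounted once. On the remaining mass a crude bound suffices. The loss is thus bounded in terms of itself, and solving for it gives the exact constant.

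## 2 Setting & Notation

Consider an MDP with finite state set $S$, finite action set $A$, transition probabilities $P(s'|s,a)$ and rewards $R(s,a)\in[0,R_{\max}]$. A policy $\pi:S\to A$ has transition matrix $P^\pi$, reward vector $R^\pi$, and value vector $V^\pi_\alpha$ under discount factor $\alpha$. Let $\pi^*_\alpha$ be any policy that is optimal under $\alpha$. Vector inequalities are entrywise, and $\max x$ and $\min x$ are the largest and smallest entries of a vector $x$.

The planner uses discount factor $\gamma$ and is evaluated under $\beta$, where $0\le\gamma\le\beta<1$. (Jiang *et al.* write $\gamma_{\text{eval}}$ for $\beta$.) Three value functions are involved:

$$V=V^{\pi^*_\gamma}_\gamma,\qquad U=V^{\pi^*_\beta}_\beta,\qquad W=V^{\pi^*_\gamma}_\beta .$$

The planner computes $V$, could have earned $U$, and actually earns $W$. Since $U\ge W$, its **loss** is

$$L=\|U-W\|_\infty=\max\,(U-W).$$

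The only outside facts we use are the Bellman equations [Puterman, 1994, Chapter 6]. For every policy $\pi$,

$$V^\pi_\beta=R^\pi+\beta P^\pi V^\pi_\beta, \tag{1}$$

$$V\ge R^\pi+\gamma P^\pi V,\quad\text{with equality for }\pi=\pi^*_\gamma . \tag{2}$$

## 3 Value Function Variation & Loss

We start with the crude bound, which ignores the transitions. Our two theorems are numbered as in Jiang *et al.* [2016].

**Definition 1** (Value Function Variation)**.** $\kappa_\gamma=\max V-\min V$.

**Theorem 1** (Jiang *et al.*)**.**

$$L\le\frac{\beta-\gamma}{1-\beta}\,\kappa_\gamma .$$

*Proof.* Put $f=\beta U-\gamma V$, $g=\beta W-\gamma V$ and $K=\max f-\min g$. Subtract Equation 2 from Equation 1, first for $\pi^*_\beta$ and then for $\pi^*_\gamma$. The rewards cancel, leaving

$$U-V\le P^{\pi^*_\beta}f,\qquad W-V=P^{\pi^*_\gamma}g. \tag{3}$$

In particular $U-V\le\max f$ and $W-V\ge\min g$, so $L\le K$. Inserting the same two bounds into $f=(\beta-\gamma)V+\beta(U-V)$ and $g=(\beta-\gamma)V+\beta(W-V)$ gives

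$$K\le(\beta-\gamma)\kappa_\gamma+\beta K. \tag{4}$$

Hence $0\le L\le K\le(\beta-\gamma)\kappa_\gamma/(1-\beta)$. □

## 4 Action Variation & Loss

The estimate $L\le K$ allows the two policies to move to entirely different states in one step. The second parameter limits how much of their probability mass can do so.

**Definition 2** (Action Variation)**.**

$$\delta_P=\max_{s\in S}\max_{a,a'\in A}\|P(\cdot|s,a)-P(\cdot|s,a')\|_1 .$$

**Theorem 2** (Jiang *et al.*)**.**

$$L\le\frac{\delta_P/2\cdot\kappa_\gamma(\beta-\gamma)}{(1-\beta)\bigl(1-\beta(1-\delta_P/2)\bigr)} .$$

This is the main theorem. With $f$, $g$ and $K$ as above, it takes one more inequality.

*Proof.* Choose a state $s$ with $U(s)-W(s)=L$. Let $p$ and $q$ be the next-state distributions at $s$ under $\pi^*_\beta$ and $\pi^*_\gamma$, and let $m$ be their entrywise minimum. The vectors $p-m$ and $q-m$ are nonnegative, and each has total mass $\tau=1-\|m\|_1$. Their sum is $|p-q|$, so $\tau=\|p-q\|_1/2\le\delta_P/2$.

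By Equation 3 at $s$, and because $f-g=\beta(U-W)\le\beta L$,

$$
\begin{aligned}
L\le p^\top f-q^\top g
&=m^\top(f-g)+(p-m)^\top f-(q-m)^\top g\\
&\le(1-\tau)\beta L+\tau K .
\end{aligned}
\tag{5}
$$

Thus $L\le\frac{\tau}{1-\beta(1-\tau)}K$. The fraction increases with $\tau$, so substituting $\tau\le\delta_P/2$ and $K\le(\beta-\gamma)\kappa_\gamma/(1-\beta)$ proves the theorem. □

The exact constant comes from the way Equation 5 is split. The customary split, $p^\top(f-g)+(p-q)^\top g$, charges $\beta L$ to all of the probability mass and then charges the unshared mass a second time. Equation 5 charges $\beta L$ only to the shared mass, which produces the factor $1-\tau$.

The proof compares just two actions at one state, so it also establishes the following.

**Corollary 1.** *Let $s$ be any state at which the loss is attained. Theorem 2 holds with $\delta_P$ replaced by $\|P(\cdot|s,\pi^*_\beta(s))-P(\cdot|s,\pi^*_\gamma(s))\|_1$.*

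**Worst case tightness** Jiang *et al.* show that Theorem 2 can hold with equality when $\gamma\le1/(1+\delta_P/2)$. Scaling the rewards of their example by $1-\gamma$ covers every $\gamma$.

**Claim 1.** *For all $\delta\in[0,2]$ and $0\le\gamma\le\beta<1$, some MDP with $\delta_P=\delta$ and $\kappa_\gamma=R_{\max}$ attains equality in Theorem 2, for a suitable choice of $\pi^*_\gamma$.*

The claim is not used above. It is verified in Appendix A.

## 5 Related Work

Both theorems, both parameters and the extremal example are due to Jiang *et al.* [2016], whose results refine a bound of Petrik and Scherrer [2009] in terms of $R_{\max}$. Lefebvre and Durand [2025] take $\beta$ to be the Blackwell discount factor and replace $\delta_P$ by the largest $\ell_1$ distance between corresponding rows of $P^{\pi^*_\beta}$ and $P^{\pi^*_\gamma}$. Their derivation keeps the $k$-step comparison (their Proposition 1), and the resulting bound (their Equation 4) follows from Corollary 1. Lobel and Parr [2024] prove a tight simulation lemma with a similar denominator. They observe that the usual Bellman recursion overcounts the accumulated transition error, and they turn instead to a $k$-step overlap estimate. Equation 5 removes the overcounting within the recursion.

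The devices in our proof are individually familiar. Bounding values by the extreme entries of a Bellman residual, as Equation 4 in effect does, goes back to MacQueen [1966]. Singh and Yee [1994] bound the loss of a greedy policy by examining a worst state and solving a self-referential inequality. Subtracting $V$ can be viewed as potential-based shaping [Ng *et al.*, 1999]. The equality in Equation 3 is the Bellman equation for a difference of value functions used by Romoff *et al.* [2019]. Unrolling it gives the series of Jiang *et al.*, which also appears in Tang *et al.* [2021].

Finally, splitting two distributions along their minimum is the standard construction of a maximal coupling [Levin *et al.*, 2009, Section 4.2], and $m$ is the commonality vector of Jiang *et al.* Our contribution is to apply this split once, to $f$ and $g$ at a state of largest loss, so that nothing has to be propagated through time.

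## 6 Conclusions

We proved the action variation bound directly from the Bellman equations, using each hypothesis in one place. Optimality of the shallow policy gives Equation 3. The value function variation enters Equation 4, which yields the factor $1-\beta$. The action variation controls $\tau$ in Equation 5, which yields the factor $1-\beta(1-\delta_P/2)$. The estimates of $\kappa_\gamma$ that Jiang *et al.* derive from reward variation, mixing times and diameter can be substituted into the bound unchanged.

## A Proof of Claim 1

Put $\tau=\delta/2$ and $\kappa=R_{\max}$, and take three states. Under every action, $s_2$ and $s_3$ are absorbing, with rewards $(1-\gamma)\kappa$ and $0$ respectively. At $s_1$ there are two actions, each of which stays at $s_1$ with probability $1-\tau$. Action $a_1$ pays $0$ and sends the remaining probability to $s_2$. Action $a_2$ pays $\gamma\tau\kappa$ and sends it to $s_3$. All rewards lie in $[0,R_{\max}]$, and $\delta_P=\delta$.

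Under discount factor $\alpha$, the values at $s_1$ of always taking $a_1$ and of always taking $a_2$ are

$$\frac{\alpha\tau(1-\gamma)\kappa}{(1-\alpha)(1-\alpha(1-\tau))}\qquad\text{and}\qquad\frac{\gamma\tau\kappa}{1-\alpha(1-\tau)} .$$

At $\alpha=\gamma$ these are equal, so we may take $\pi^*_\gamma(s_1)=a_2$. Their common value lies between $V(s_3)=0$ and $V(s_2)=\kappa$, so $\kappa_\gamma=\kappa$. At $\alpha=\beta$ the first minus the second is

$$\frac{\tau\kappa(\beta-\gamma)}{(1-\beta)(1-\beta(1-\tau))}\ge0 .$$

No loss occurs at $s_2$ or $s_3$, so this difference is $L$, and it equals the bound in Theorem 2. □
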